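# Exact Sampling of Directed Acyclic Graphs, One Root at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution over directed acyclic graphs (DAGs) is modular if it factorizes over the parent sets of the nodes. Talvitie, Vuoksenmaa, and Koivisto (2019) proved that such a distribution on $n$ nodes can be sampled exactly with $O(3^n n^2)$ preprocessing time and $O(2^n n)$ time per sample. We give a shorter proof, based on one inclusion–exclusion identity and Horner's rule. Our sampler removes a single root at a time. It needs no root-layerings, no tables indexed by pairs of sets, and no fast subset transform. As a by-product, the preprocessing time falls to $O(3^n n)$ and the space becomes linear in the input size.

## 1 INTRODUCTION

Suppose each node $i$ of an $n$-element set $V$ assigns a nonnegative weight $w_i(S)$ to each of its possible parent sets $S$. Give a DAG $G$ on $V$ the weight $w(G) = \prod_{i \in V} w_i(G_i)$, where $G_i$ is the parent set of $i$. The task is to generate a random DAG with probability proportional to its weight. Posterior sampling of Bayesian network structures is the main application.

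The total weight of all DAGs can be computed by a recurrence of Tian and He (2009), which is a weighted form of a recurrence of Robinson (1973). Its terms alternate in sign, so one cannot sample by choosing a random term. Talvitie et al. (2019) got around this with root-layerings, following Kuipers and Moffa (2015, 2017): draw the set of all roots, then the set of all roots of what remains, and so on. Most of their proof goes into deriving the distribution of the next layer and tabulating it within the time bound.

Harviainen and Koivisto (2024) later reached $O(2.829^n)$ expected time by combining two smaller sampling problems with a rejection step.[^1] For the first sample, their bound is better than ours. Our aim is a simple proof.

In this paper, we show that the table of Tian and He is all the preprocessing one needs. We order the nodes and draw only the *first* root. This choice has at most $n$ outcomes, and their weights are differences between values of one polynomial, whose coefficients are the table entries up to sign.

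The ingredients are familiar. Removing one root at a time is Kahn's (1962) method of topological sorting. For unweighted DAGs, decompositions at a single root have been used for sampling by Genitrini et al. (2021) and Gabryelski et al. (2026), and the latter also single out the smallest root. Sampling by counting constrained solutions is classical (Jerrum et al., 1986). What we add is a class of constraints that is closed under removing the first root and can be counted directly from the Tian–He table.

Section 2 states the result and outlines the algorithm. Section 3 gives the proof, which relies on no result from the papers above. Section 4 has an example and comments on implementation.

[^1]: This description follows their abstract, as the full text was not at hand. As we recall it, their subroutines also draw whole layers and use fast subset transforms.

## 2 OVERVIEW

We adopt the problem and the machine model of Talvitie et al. (2019).

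### 2.1 PROBLEM

DAG SAMPLING
**Input:** A set $V$ of $n$ nodes and a nonnegative integer $w_i(S)$ for every $i \in V$ and $S \subseteq V \setminus \{i\}$.
**Output:** A random DAG on $V$ that equals $G$ with probability $w(G) / \sum_H w(H)$, where $H$ ranges over the DAGs on $V$.

The denominator is assumed to be positive. Individual weights may be zero. *Preprocessing time* is spent once, and *sampling time* is spent for each independent output.

### 2.2 MODEL OF COMPUTATION

We use a word RAM in which a word can hold any input weight and any index into the input. There are $n2^{n-1}$ weights, so a word has $\Omega(n)$ bits. Subsets of $V$ are stored as bit masks, on which set operations take constant time.

Drawing a uniform integer below a $k$-word bound is charged $O(k)$ time. The sampler of Talvitie et al. needs the same primitive, because its layer weights occupy $O(n)$ words. If only fair random words are available, rejection implements the primitive in $O(k)$ expected time. Our draws then take $O(n^2)$ expected time per sample, and all other costs remain worst-case.

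### 2.3 RESULT

**Theorem 1.** *For weights written as plain binary integers,* DAG SAMPLING *admits an algorithm with preprocessing time $O(3^n n)$, sampling time $O(2^n n)$, and $O(2^n n)$ words of memory.*

This implies the main theorem of Talvitie et al. (2019, Theorem 1), which has preprocessing time $O(3^n n^2)$ and the same sampling time. Their separate result on symmetric weights is not treated here.

### 2.4 OUTLINE

After computing the Tian–He table, the algorithm repeats three steps until no nodes remain.

**Step 1 (Sample root)** Draw the first node $v$ that has no parent among the remaining nodes.

**Step 2 (Sample parents)** Draw the parent set of $v$ from the nodes already removed.

**Step 3 (Remove root)** Remove $v$, and record that each remaining node before $v$ was not a root at this stage.

The record made in Step 3 forbids certain parent sets, each of which consists of removed nodes only. Such a parent set can never close a cycle. For this reason, the total weight of the possible completions depends on just one number per node: the weight of its forbidden sets.

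By comparison, Talvitie et al. first characterize the DAGs with a given root-layering and derive the conditional distribution of a layer. They then build two kinds of tables indexed by pairs of sets. To fill the main one, they convert a sum over layerings into a sum over DAGs, apply inclusion–exclusion, factor a matrix as a Kronecker product, and run Yates's algorithm. Of these steps, we keep only inclusion–exclusion.

### 2.5 NOTATION

Fix a linear order on $V$. For a family $\mathcal{F}$ of parent sets of $i$, put $w_i(\mathcal{F}) := \sum_{S \in \mathcal{F}} w_i(S)$.

For $U \subseteq V$, let $\mathcal{G}(U)$ be the set of DAGs on $V$ in which the nodes outside $U$ have no parents. We identify a member of $\mathcal{G}(U)$ with the tuple $(G_i)_{i \in U}$ and give it the *weight* $\prod_{i \in U} w_i(G_i)$. Let $g(U)$ be the total weight of $\mathcal{G}(U)$. Thus $g(\emptyset) = 1$, and our task is to sample from $\mathcal{G}(V)$ by weight.

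Let $\mathcal{O}(U)$ be the family of all subsets of $V \setminus U$. A node $i \in U$ is a *$U$-root* of $G$ if $G_i \in \mathcal{O}(U)$. If $U \neq \emptyset$, every DAG has a $U$-root, for otherwise following parents within $U$ would lead to a cycle.

## 3 PROOF OF THEOREM 1

We start with an observation. Let $X \subseteq U$, and fix a parent set $G_i \in \mathcal{O}(U)$ for each $i \in X$. Then, for any parent sets of the nodes in $U \setminus X$,

$$(G_i)_{i \in U} \in \mathcal{G}(U) \iff (G_i)_{i \in U \setminus X} \in \mathcal{G}(U \setminus X). \tag{1}$$

Indeed, the two digraphs differ only in the edges into $X$. These edges start at nodes without parents, so they lie on no cycle.

A *ban* on $U$ is a tuple $F = (F_i)_{i \in U}$ of families $F_i \subseteq \mathcal{O}(U)$. Define

$$\mathcal{G}(U, F) := \{G \in \mathcal{G}(U) : G_i \notin F_i \text{ for all } i \in U\},$$

and let $Z(U, F)$ be the total weight of this set. Since $\mathcal{O}(U) \subseteq \mathcal{O}(U \setminus \{v\})$, dropping the entry of a node $v$ turns $F$ into a ban on $U \setminus \{v\}$, which we denote by the same letter.

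**Lemma 2.** *For every ban $F$ on $U$, the number $Z(U, F)$ is the value of the polynomial*

$$P_U(z) := \sum_{X \subseteq U} (-1)^{|X|}\, g(U \setminus X) \prod_{i \in X} z_i$$

*at the point $z_i = w_i(F_i)$, $i \in U$.*

*Proof.* Let $X \subseteq U$. By (1), the members of $\mathcal{G}(U)$ with $G_i \in F_i$ for all $i \in X$ have total weight $g(U \setminus X) \prod_{i \in X} w_i(F_i)$. The claim follows by inclusion–exclusion. □

We will evaluate $P_U$ by Horner's rule, one variable at a time. Let $W$ be $2^n$ times the largest input weight, so that $W$ fits in $O(1)$ words. Every sum $w_i(\mathcal{F})$ is at most $W$. Ignoring acyclicity shows that $g(U) \le W^n$ for all $U$.

**Lemma 3.** *Take a multilinear polynomial in at most $n$ variables, given as an array of integer coefficients of absolute value at most $W^n$. Substitute integers from $[0, W]$ for its variables in order. When $k$ variables remain, the next substitution takes $O(2^k n)$ time, and so do all $k$ remaining substitutions together.*

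*Proof.* Write the current polynomial as $C + zD$, where $z$ is the next variable and $C$ and $D$ are the two halves of the array. Substituting $c$ for $z$ gives $C + cD$. This takes $2^{k-1}$ additions and as many multiplications by $c$, and it halves the array.

Each substitution increases the largest absolute value by a factor of at most $1 + W$. All numbers are therefore bounded by $W^n (1 + W)^n$ and fit in $O(n)$ words. As $c$ fits in $O(1)$ words, each operation takes $O(n)$ time. The costs of successive substitutions form a geometric series. □

### 3.1 PRECOMPUTATION

Let $U \neq \emptyset$, and take $F_i = \mathcal{O}(U)$ for all $i \in U$. Every DAG has a $U$-root, so $Z(U, F) = 0$. Lemma 2 then gives the recurrence of Tian and He (2009):

$$g(U) = \sum_{\emptyset \neq X \subseteq U} (-1)^{|X|+1}\, g(U \setminus X) \prod_{i \in X} w_i(\mathcal{O}(U)). \tag{2}$$

**Proposition 4.** *The values $g(U)$, $U \subseteq V$, can be tabulated in $O(3^n n)$ time and $O(2^n n)$ space.*

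*Proof.* Visit the sets $U$ in increasing order of their bit masks, so that each set comes after its proper subsets. Compute $w_i(\mathcal{O}(U))$ for all $i \in U$ by direct summation, in $O(2^{n-|U|} n)$ time. Then evaluate (2) by Lemma 3, in $O(2^{|U|} n)$ time. The time bound follows from $\sum_U 2^{|U|} = \sum_U 2^{n-|U|} = 3^n$. The table and the working array hold $O(2^n)$ numbers of $O(n)$ words each. □

### 3.2 SAMPLING

The following procedure takes a ban $F$ on $U$ with $Z(U, F) > 0$. To sample a DAG, call it with $U = V$ and with every family $F_i$ empty.

**SAMPLE$(U, F)$.** If $U = \emptyset$, stop. Otherwise let $v_1 < \dots < v_m$ be the nodes of $U$. For $0 \le j \le m$, let $F^j$ be the ban obtained from $F$ by replacing each of $F_{v_1}, \dots, F_{v_j}$ with $\mathcal{O}(U)$, and compute $Z_j := Z(U, F^j)$.

1. Draw $j \in \{1, \dots, m\}$ with probability $(Z_{j-1} - Z_j)/Z_0$, and put $v := v_j$.
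2. Draw $G_v$ from $\mathcal{O}(U) \setminus F_v$ with probability proportional to $w_v(G_v)$.
3. Call SAMPLE$(U \setminus \{v\}, F^j)$ to draw the other parent sets.

**Proposition 5.** SAMPLE$(U, F)$ *draws each member of $\mathcal{G}(U, F)$ with probability proportional to its weight.*

*Proof.* We use induction on $|U|$, the empty case being trivial. The set $\mathcal{G}(U, F^j)$ consists of the members of $\mathcal{G}(U, F)$ in which none of $v_1, \dots, v_j$ is a $U$-root. Hence $Z_m = 0$, and $Z_{j-1} - Z_j$ is the total weight of the members whose first $U$-root is $v_j$. So Step 1 draws the first $U$-root from its correct distribution.

The members with first $U$-root $v = v_j$ are the $G \in \mathcal{G}(U)$ that satisfy $G_v \in \mathcal{O}(U) \setminus F_v$ and $G_i \notin F^j_i$ for all $i \in U \setminus \{v\}$. By (1) with $X = \{v\}$, they form the Cartesian product

$$\big(\mathcal{O}(U) \setminus F_v\big) \times \mathcal{G}(U \setminus \{v\}, F^j).$$

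The weight of a pair $(S, H)$ in this product is $w_v(S)$ times the weight of $H$. Since $j$ was drawn, both factors have positive total weight, so Steps 2 and 3 are well defined. Step 2 samples the first factor by weight. By induction, Step 3 independently samples the second factor by weight. Together they give the correct conditional distribution. □

**Proposition 6.** *Given the table of $g$, sampling a DAG takes $O(2^n n)$ time and space.*

*Proof.* Consider the call with $|U| = m \ge 1$. Each $F_i$ is either empty or equal to $\mathcal{O}(U')$ for the set $U'$ of an earlier call. It can thus be stored in $O(1)$ words and tested for membership in constant time. Scanning $\mathcal{O}(U)$ yields all the sums $w_i(F_i)$ and $w_i(\mathcal{O}(U))$ in $O(2^{n-m} n)$ time.

Read the coefficients of $Q_0 := P_U$ from the table. For $j = 1, \dots, m$, obtain $Q_j$ from $Q_{j-1}$ by substituting $w_{v_j}(\mathcal{O}(U))$ for $z_{v_j}$. By Lemma 2, we get $Z_j$ by evaluating a copy of $Q_j$ with each remaining variable $z_i$ set to $w_i(F_i)$. The polynomial $Q_j$ has $m - j$ variables, so by Lemma 3, forming and evaluating it takes $O(2^{m-j} n)$ time. All of $Z_0, \dots, Z_m$ therefore cost $O(2^m n)$ time.

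Each of Steps 1 and 2 draws one uniform integer below the total weight and locates it among the cumulative sums. These steps take $O(mn)$ and $O(2^{n-m} n)$ time, respectively. There is one call for each $m$, so the total time is

$$\sum_{m=1}^{n} O\big((2^m + 2^{n-m})\, n\big) = O(2^n n).$$

The same bound covers the space. □

Propositions 4–6 prove Theorem 1.

*Remark 1.* Lemma 2 extends an identity of Talvitie et al. (2019, Section 3.1). Their table entry $f(R, U)$ is our $Z(U \setminus R, F)$ with $F_i = \mathcal{O}(U)$ for every $i$, and they expand it by the same inclusion–exclusion. Letting the ban vary from node to node is what allows roots to be removed singly. A step then needs $m + 1$ counts in place of $2^m - 1$, so the counts no longer have to be tabulated.

## 4 PRACTICE

For an example that can be checked by hand, let $V = \{1, 2, 3\}$ with all weights equal to 1. Then $g(U) = 1, 4, 12, 25$ for $|U| = 0, 1, 2, 3$, and

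$$P_V = 25 - 12(z_1 + z_2 + z_3) + 4(z_1 z_2 + z_1 z_3 + z_2 z_3) - z_1 z_2 z_3.$$

Its values at $(0,0,0)$, $(1,0,0)$, $(1,1,0)$, and $(1,1,1)$ are $25$, $13$, $5$, and $0$. The first root is thus node 1, 2, or 3 with probability $12/25$, $8/25$, or $5/25$. If it is node 2, the next call forbids the empty parent set for node 1. As expected, $P_{\{1,3\}} = 12 - 4z_1 - 4z_3 + z_1 z_3$ takes the value $8$ at $(1, 0)$.

Memory was a limiting resource in the experiments of Talvitie et al. (2019). For $n = 20$, their table $f$ has about $3.5 \times 10^9$ entries, whereas our only table has about $10^6$. Like their inclusion–exclusion algorithm, ours subtracts large numbers and relies on exact integer arithmetic. We have not implemented it and make no claim about measured running times.
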